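\documentclass[preprint,3p,10pt,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,mathtools,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{Edgeworth expansions for sums of non-smooth functions evaluated at an M-estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Edgeworth expansions of arbitrary order for $n^{-1/2}\sum_{i\le n}h_{\theta_n}(X_i)$, where the $X_i$ are i.i.d., $\theta_n$ is computed from the same sample, and $h_t(x)$ need not be continuous in $t$ or have a finite envelope. The estimator is a root of a $C^1$ estimating equation or a minimizer of a convex criterion, under moment and absolute continuity conditions on its score. It can also be a sample quantile, or a regression quantile whose covariates are bounded and have a bounded density. Apart from non-degeneracy and Cram\'er's condition, the assumptions on $h$ bear only on moments. When these moments are smooth in $t$, the expansion has the classical polynomial form, and slightly more than three moments give a Berry--Esseen bound of order $n^{-1/2}$ without Cram\'er's condition. For residuals in a linear model with a sufficiently regular error density, the smoothness of the moments is automatic. As an application, the chi-squared approximation to a score test for the Laplace distribution has error $O(n^{-1}\log^C n)$ for odd $n$.
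\end{abstract}

\begin{keyword}
Edgeworth expansion \sep Berry--Esseen bound \sep estimated parameters \sep M-estimators \sep residuals
\MSC[2020]{62E20 \sep 60F05}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Take i.i.d.\ observations $X_1,\ldots,X_n$, an estimator $\theta_n$ of $\theta\in\R^d$ computed from them, and functions $h_t$ such that $\EE h_\theta(X_1)=0$. Many test statistics are built from
\begin{equation}\label{eq:T}
T_n=\frac{1}{\sqrt n}\sum_{i=1}^n h_{\theta_n}(X_i),
\end{equation}
the basic case being $h_t(x)=h(x-t)$. The effect of estimation on limit laws has been studied by \citet{Randles}, \citet{deWet} and \citet{VW}, among many others. The usual arguments need a derivative in $t$ or a Donsker class. When $|h|$ has a pole, the translates of $h$ do not even have a finite envelope. \citet{LO} proved a law of large numbers for that situation, in order to justify the first-order Taylor expansion of a score test for the Laplace distribution.

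To use such a test, one also needs to know how accurate the limit law is and how to correct it. The versions of the Laplace test in \citet{DLO}, for instance, contain numerical correction factors such as $1-0.198/n^{0.86}$. For smooth statistics, corrections of every order come from the theorem of \citet{BG}; see \citet{WHB} for a recent extension. That theory replaces $T_n$ by a polynomial in sample means, and each further term costs another derivative of $h_t$. The expansions for general symmetric statistics in \citet{BGZ} and \citet{BlG} require small iterated differences, and Berry--Esseen bounds such as those of \citet{SZ} involve the remainder of the linear approximation. Already for the indicator of a half-line, this remainder has order $n^{-1/4}$ \citep[cf.][]{Kiefer}.

To our knowledge, sharper results in non-smooth problems concern particular statistics. They include the regression quantile estimators themselves \citep{DHY,Portnoy}, mean absolute deviations \citep{BabuRao}, and functions of uniform spacings \citep{DHK}, that is, of exponential variables divided by their sum.

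We show that smoothness of $h_t(x)$ is not needed at any order. Smoothness of the \emph{moments} is enough, and in translation models it is supplied by the density. For example, let $X_1-\theta$ be normal or logistic, and let $\theta_n$ be the sample mean or Huber's estimator, with score $\psi$. Let $h$ be \emph{any} Borel function such that $h(X_1-\theta)$ is centered and has a moment of some order greater than $r+2$, and such that $(\psi,h)(X_1-\theta)$ satisfies Cram\'er's condition. Then there are a normal density $\varphi$ and polynomials $p_j$ for which
\begin{equation}\label{eq:intro}
\sup_{x\in\R}\bigg|\PP(T_n\le x)-\int_{-\infty}^x\varphi(w)\Big\{1+\sum_{j=1}^r n^{-j/2}p_j(w)\Big\}dw\bigg|=o(n^{-r/2}).
\end{equation}
The function $h$ may be unbounded on every interval. For a known parameter, the classical theorem asks for $r+2$ moments, so almost nothing is lost. The main result, Theorem~\ref{thm:main}, treats the joint law of $\theta_n$ and a vector $T_n$, for general families $h_t$ and three classes of estimators.

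No approximation of $\theta_n$, however accurate, can prove \eqref{eq:intro}. Indeed, let $O$ be a dense open set with $\PP(X_1-\theta\in O)<1/2$. The set $\bigcap_i(X_i-O)$ is dense and open, so it contains a rational number within $e^{-n}$ of the sample mean. With that number as the estimator, even the law of large numbers fails for $\one_O$.

Our proof therefore never compares $h_{\theta_n}$ with $h_\theta$. It describes the sample given $\theta_n=t$. Roughly speaking, at most $d$ observations have a special distribution, and the others are i.i.d., conditioned on the scores adding up to zero. Formulas of this Kac--Rice type for the density of a smooth estimator are due to \citet{Skovgaard}, \citet{JW} and \citet{AFR}. The one for regression quantiles is due to \citet{KB}. Proposition~\ref{prop:exact} gives a version that carries the arbitrary function $h_t$ and allows non-differentiable convex losses. We then use partial Fourier inversion, as \citet{LeCam} did for spacings. Section~\ref{sec:example} returns to the Laplace distribution.

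\section{Edgeworth expansions for measurable functions}\label{sec:main}

The $X_i$ have law $P$ on a measurable space $\cX$, and $U\subset\R^d$ is an open ball centered at $\theta$. The functions $\psi_t(x)\in\R^d$ and $h_t(x)\in\R^k$ are jointly measurable. For $I\subseteq[n]=\{1,\ldots,n\}$, put $\Psi_I(t)=\sum_{i\in I}\psi_t(X_i)$ and $\Psi_n=\Psi_{[n]}$. The vector
\[
V_t=(\psi_t(X_1),h_t(X_1))
\]
has mean $M(t)=(\lambda(t),\mu(t))$, covariance matrix $\Sigma(t)$ and characteristic function $\chi_t(u,v)$. We center $h$ so that $\mu(\theta)=0$, and we put $A_n=\sqrt n(\theta_n-\theta)$.

Throughout, $n$ is large and $\ell=\log n$. We write $U_n$ for the open ball of radius $\ell/\sqrt n$ around $\theta$, and $U_n'$ for the closed ball of half that radius. A quantity is \emph{negligible} if it is $O(n^{-K})$ for every $K$. The symbol $\tO$ means $O$ up to a power of $\ell$, and $c,C$ are positive constants that may change from line to line. The density of $N(0,\Sigma)$ is $\varphi_\Sigma$.

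The estimator is measurable and of one of the following types. It is arbitrary when the point described does not exist.
\begin{description}
\item[Type S.] $\psi_t(x)$ is $C^1$ in $t\in U$, and $\theta_n$ is a zero of $\Psi_n$ closest to $\theta$.
\item[Type C.] $\psi_t(x)$ is a subgradient of a finite convex function $t\mapsto m_t(x)$ on $\R^d$, measurable in $x$, and $\theta_n$ minimizes $\sum_i m_t(X_i)$.
\item[Type Q.] $X=(Y,Z)$ with $Z=(1,\tilde Z)\in\R^d$. The vector $\tilde Z$ is bounded and has a bounded density, and $Y$ has a bounded conditional density $f(y\mid z)$. For some $\tau\in(0,1)$, $\psi_t(X)=Z(\one_{\{Y<Z\cdot t\}}-\tau)$, and $\theta_n$ is the $\tau$-th regression quantile. If $d=1$, there is no $\tilde Z$, and $\theta_n=Y_{(\lceil n\tau\rceil)}$.
\end{description}
Type Q is listed separately because the first coordinate of its score is a lattice variable. Accordingly, let $\Gamma=[-\pi,\pi]\times\R^{d-1}$ in type Q, and $\Gamma=\R^d$ otherwise. Let $L(x)=\sup_{t\in U}|\psi_t(x)|$, with $\sup_{t\in U}\|\psi_t'(x)\|$ added in type S. Assumptions labeled (E), (H) and (X) concern the estimator, the function $h$ and the observations.
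\begin{description}
\item[(E.1)] $L(X_1)$ has moments of all orders, $\lambda\in C^1(U)$, $\lambda(\theta)=0$, and $H=\lambda'(\theta)$ satisfies $\det H>0$.
\item[(E.2)] In types S and C, there are an integer $b$ and a set $G\subseteq\cX^b$ with $P^b(G)>0$ such that, given $(X_1,\ldots,X_b)\in G$, the vector $\Psi_{[b]}(t)$ has a density bounded uniformly in $t\in U$.
\end{description}
By shrinking $G$, we can and do assume that $L$ is bounded on the coordinates of its points.

Next we define the law of the special observations, which we call \emph{pivots}. For $x\in\cX^p$, define a signed measure $\Theta_x$ on $U\times\R^d$ by
\begin{equation}\label{eq:Theta}
\int F\,d\Theta_x=
\begin{cases}
\int_U F\big(t,\sum_i\psi_t(x_i)\big)\det\big(\sum_i\psi_t'(x_i)\big)\,dt &\text{in type S},\\[1mm]
\int F(t_x(y),y)\,dy &\text{in type C}.
\end{cases}
\end{equation}
The second integral runs over those $y$ for which $\sum_i m_t(x_i)-y\cdot t$ has a unique minimizer $t_x(y)$, lying in $U$. For almost every $y$ there is at most one minimizer, since the conjugate function is differentiable almost everywhere in its domain. In both types, $\Theta_x$ is carried by $\{|y|\le\sum_iL(x_i)\}$ and has total variation at most $C(\sum_iL(x_i))^d$.
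\begin{description}
\item[(E.3)] In types S and C, for $1\le p\le d$, there is a kernel $\kappa_{p,t}$ such that $P^p(dx)\,\Theta_x(dt,dy)=dt\,\kappa_{p,t}(dx,dy)$.
\end{description}
This is automatic in type S. In type Q, set $\kappa_{p,t}=0$ for $p<d$ and
\begin{equation}\label{eq:kappaQ}
\int F\,d\kappa_{d,t}=\EE\bigg[|\det\mathbf Z|\prod_{i=1}^d f(Z_i\cdot t\mid Z_i)\int_{\Pi}F\big((Z_i\cdot t,Z_i)_{i\le d},y\big)\,\omega_n(dy)\bigg].
\end{equation}
Here $\mathbf Z$ has rows $Z_1,\ldots,Z_d$, $\Pi=\sum_{i\le d}(-\tau,1-\tau]Z_i$, and $\omega_n$ is the product of counting and Lebesgue measures on $(\ZZ+(n-d)\tau)\times\R^{d-1}$. This kernel depends on $n$ through the fractional part of $n\tau$, and all bounds on it are understood to be uniform in $n$.

Fix a real number $s>2$. Let $r$ be the integer with $r+2<s\le r+3$, and put $\rho_n=n^{-(s-2)/2}$. In integrals against $\kappa_{p,t}$, write $\xi=(y,\sum_{i\le p}h_t(x_i))$.
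\begin{description}
\item[(H.1)] $\sup_{t\in U}\EE|h_t(X_1)|^s<\infty$, and the eigenvalues of $\Sigma(t)$ are bounded away from $0$ on $U$.
\item[(H.2)] $\sup_{t\in U}\int(1+|\xi|)^{s-2}\,d|\kappa_{p,t}|<\infty$ for $1\le p\le d$.
\item[(H.3)] For every $\delta>0$, $\limsup_{t\to\theta}\sup_{u\in\Gamma,\,|v|\ge\delta}|\chi_t(u,v)|<1$.
\end{description}

\begin{remark}
The supremum in (H.1) is outside the expectation, so no envelope of $h$ is involved. In type S, (H.2) follows from (E.1), (H.1) and H\"older's inequality. For a sample quantile and $h_t(x)=h(x-t)$, it only asks that $h(0)$ be finite; the indicator $\one_{\{X_i\ne\theta_n\}}$ of \citet{LO} amounts to $h(0)=0$. Condition (H.3) is Cram\'er's condition.

Condition (E.2) excludes discrete scores. By the inverse function theorem, it holds on a small ball $U$ in the following situation. The density of $X_1$ is positive and bounded near some points $x_1,\ldots,x_b$, the function $\psi_t(x)$ is jointly $C^1$ near each $(\theta,x_i)$, and $\sum_i\psi_\theta(x_i)$ has a surjective derivative in $(x_1,\ldots,x_b)$ there.
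\end{remark}

The first lemma reduces $n$ observations to at most $d$. Put
\[
c_{n,p}=(-1)^{d-p}\binom{n-p-1}{d-p},\qquad \beta_p(1/n)=n^{-d}\binom np c_{n,p},
\]
and note that $\beta_p$ is a polynomial.

\begin{lemma}\label{lem:polar}
Assume (E.1) and (E.3). In types S and C, almost surely, for all $F\in C_c(U\times\R^d)$,
\begin{equation}\label{eq:polar}
\int F\,d\Theta_{X_{[n]}}=\sum_{1\le|I|\le d}c_{n,|I|}\int F\big(t,y+\Psi_{I^c}(t)\big)\,\Theta_{X_I}(dt,dy).
\end{equation}
In all three types, for almost every $t\in U$,
\begin{equation}\label{eq:mass}
\sum_{p=1}^d\beta_p(0)\int d\kappa_{p,t}=\det\lambda'(t).
\end{equation}
\end{lemma}

\begin{proof}
For $d\times d$ matrices $H_1,\ldots,H_n$, put $H_I=\sum_{i\in I}H_i$ and $D_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\det H_I$. M\"obius inversion gives $\det H_{[n]}=\sum_JD_J$. If $|J|>d$, then $D_J=0$, because it is a difference of order $|J|$ of a polynomial of degree $d$. Since $\sum_{j=0}^{d-p}(-1)^j\binom{n-p}{j}=c_{n,p}$, we get
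\[
\det H_{[n]}=\sum_{1\le|I|\le d}c_{n,|I|}\det H_I.
\]
This proves \eqref{eq:polar} in type S. It also proves it for smooth convex losses, for which the two definitions in \eqref{eq:Theta} agree by the area formula.

For a general convex loss, apply this to a sequence of mollifications in $t$. For almost every $y$, the mollified minimizers converge to the original one if it exists. If it does not, they eventually leave every compact set or cease to exist. Only a bounded set of $y$ contributes to each integral. Moreover, gradients of the mollifications, taken at points tending to $t$, converge to $\psi_t(x)$ whenever $m_\cdot(x)$ is differentiable at $t$ \citep[Theorem 24.5]{Rock}.

The function $\bar m(t)=\EE[m_t(X_1)-m_\theta(X_1)]$ has gradient $\lambda$. Comparing its one-sided partial derivatives shows that each fixed $t\in U$ is almost surely a point of differentiability of $m_\cdot(X_1)$. By independence and Fubini's theorem, almost surely and for almost every $y$, all the $m_\cdot(X_i)$ with $i\notin I$ are differentiable at $t_{X_I}(y)$. Dominated convergence now gives \eqref{eq:polar}.

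The supports are bounded in $y$, so we may take $F=\phi(t)$ with $\phi\in C_c(U)$. Then
\[
\EE\Big[n^{-d}\int\phi\,d\Theta_{X_{[n]}}\Big]=\int\phi(t)\sum_p\beta_p(1/n)\int d\kappa_{p,t}\,dt.
\]
The variable in brackets is bounded in $L^2$ and converges to $\int\phi\det\lambda'$. In type S, this is the law of large numbers. In type C, the $t$-marginal of $n^{-d}\Theta_{X_{[n]}}$ is the Monge--Amp\`ere measure of $n^{-1}\sum_i(m_t(X_i)-m_\theta(X_i))$. These convex functions converge locally uniformly to $\bar m$, so their Monge--Amp\`ere measures converge weakly \citep[Lemma 1.2.3]{Gut}. This gives \eqref{eq:mass}.

In type Q, $\Pi$ is a fundamental domain of the lattice generated by $Z_1,\ldots,Z_d$. That lattice preserves $\omega_n$, and the $\omega_n$-measure of a large ball is asymptotic to its volume. Hence $\omega_n(\Pi)=|\det\mathbf Z|$, and
\[
\int d\kappa_{d,t}=\EE\Big[(\det\mathbf Z)^2\prod_{i\le d}f(Z_i\cdot t\mid Z_i)\Big]=d!\,\det\EE\big[f(Z\cdot t\mid Z)ZZ^\top\big]=d!\,\det\lambda'(t)
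\]
almost everywhere. Finally, $\beta_d(0)=1/d!$.
\end{proof}

We next localize the estimator while leaving a few observations free. In types S and C, cut the sample into $\lfloor n/b\rfloor$ consecutive blocks of length $b$, plus a remainder. Call a block \emph{good} if it lies in $G$. Let $J$ be the set of indices in the first $d+4$ good blocks.

\begin{lemma}\label{lem:local}
Assume (E.1) and (E.2). In types S and C, there are events $\cG_n$, viewed as subsets of $\cX^n$, such that $\PP(\cG_n^c)$ is negligible and the following holds on $\cG_n$.
\begin{enumerate}
\item[(i)] There are at least $d+4$ good blocks, and the sample stays in $\cG_n$ when the blocks in $J$ are replaced by other points of $G$.
\item[(ii)] In type S, $\Psi_n$ is injective on $U_n$ with positive Jacobian, and $\Psi_n(U_n')$ contains the closed unit ball. In type C, for every $|y|\le1$, the function $\sum_im_t(X_i)-y\cdot t$ attains its minimum, and does so only in $U_n'$.
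\end{enumerate}
In type Q, the complement of $\cG_n=\{\theta_n\in U_n\}$ has negligible probability.
\end{lemma}

\begin{proof}
Consider a sum of $n$ centered i.i.d.\ terms bounded by $C(1+L(X_i))$. By truncation at $n^{1/4}$ and Bernstein's inequality, it exceeds $c\sqrt n\,\ell$ in absolute value with negligible probability, for every $c>0$. Having fewer than $d+4$ good blocks also has negligible probability.

In type S, let $\cG_n$ require $d+4$ good blocks together with
\[
|H^{-1}\Psi_{J^c}(\theta)|\le\tfrac18\sqrt n\,\ell,\qquad \sup_{t\in U_n}\|n^{-1}H^{-1}\Psi_{J^c}'(t)-\mathrm{Id}\|\le\tfrac14.
\]
The indices in $J$ contribute $O(1)$ to $\Psi_n$ and $\Psi_n'$. Also, $\EE\sup_{U_n}\|\psi_t'(X_1)-\psi_\theta'(X_1)\|\to0$. Hence $\PP(\cG_n^c)$ is negligible. On $\cG_n$, for $|y|\le1$, the map $t\mapsto t-n^{-1}H^{-1}(\Psi_n(t)-y)$ has derivative of norm at most $1/3$ on $U_n$ and sends $U_n'$ into itself. This gives (ii).

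In type C, let $\cG_n$ require $d+4$ good blocks together with $\sum_{i\notin J}(m_t(X_i)-m_\theta(X_i))\ge1$ for all $t\in\partial U_n'$. The indices in $J$ and the term $y\cdot(t-\theta)$ change this sum by $o(1)$, so (ii) follows from convexity. For fixed $a$ and $\epsilon>0$, the convex function
\[
a\mapsto\ell^{-2}\sum_{i=1}^n\big(m_{\theta+a\ell/\sqrt n}(X_i)-m_\theta(X_i)\big)
\]
is within $\epsilon$ of $a^\top Ha/2$ outside an event of negligible probability. For convex functions, closeness on a suitable finite set implies uniform closeness on the unit ball \citep{Pollard}. Since $H$ is positive definite, $\PP(\cG_n^c)$ is negligible. The same argument applies in type Q.
\end{proof}

We can now compute the joint law of the estimator and the sum. Write $\hat\kappa_{p,t}(u,v)=\int e^{\ii(u,v)\cdot\xi}\,d\kappa_{p,t}$.

\begin{proposition}\label{prop:exact}
Assume (E.1)--(E.3) and (H.2). There are functions $N_{I,t}(u,v)$ such that, for every Borel set $B\subseteq U_n$ and every $v\in\R^k$,
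\begin{equation}\label{eq:exact}
\EE\Big[\one_{\cG_n}\one_B(\theta_n)\,e^{\ii v\cdot\sum_ih_{\theta_n}(X_i)}\Big]=\frac1{(2\pi)^d}\sum_{1\le|I|\le d}c_{n,|I|}\int_B\int_\Gamma N_{I,t}(u,v)\,du\,dt.
\end{equation}
Uniformly in $I,t,u,v$, they satisfy
\begin{equation}\label{eq:Nbounds}
|N_{I,t}|\le C,\qquad \int_\Gamma|N_{I,t}(u,v)|^{1/2}du\le C,\qquad \big|N_{I,t}-\hat\kappa_{|I|,t}\,\chi_t^{\,n-|I|}\big|\le\epsilon_n(t),
\end{equation}
where $\int_{U_n}\epsilon_n(t)\,dt$ is negligible.
\end{proposition}

\begin{proof}
Consider first types S and C. For a measurable $g:U\times\cX\to\mathbb C$ with $|g|\le1$, define
\[
N^g_{I,t}(u)=\int\one_{\cG_n}(x)\,e^{\ii u\cdot(y+\sum_{i\notin I}\psi_t(x_i))}\prod_{i=1}^ng(t,x_i)\;\kappa_{|I|,t}(dx_I,dy)\prod_{i\notin I}P(dx_i).
\]
The function $N_{I,t}(\cdot,v)$ corresponds to $g(t,x)=e^{\ii v\cdot h_t(x)}$.

\emph{Step 1: the bounds.} The first bound in \eqref{eq:Nbounds} is clear. Without $\one_{\cG_n}$, the integral would be $\hat\kappa_{|I|,t}\chi_t^{\,n-|I|}$. The third bound therefore holds with a function $\epsilon_n$ that satisfies
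\[
\int\epsilon_n(t)\,dt\le C\sum_{1\le|I|\le d}\EE\Big[\one_{\cG_n^c}\Big(\sum_{i\in I}L(X_i)\Big)^d\Big],
\]
which is negligible by the Cauchy--Schwarz inequality.

At least four blocks in $J$ do not meet $I$. Fix the set of good blocks, and integrate over the first four such blocks before the other variables. By Lemma~\ref{lem:local}(i), they do not affect $\one_{\cG_n}$, so
\[
|N^g_{I,t}(u)|\le C\,\bigg|\EE\Big[e^{\ii u\cdot\Psi_{[b]}(t)}\prod_{i\le b}g(t,X_i)\,\Big|\,(X_1,\ldots,X_b)\in G\Big]\bigg|^4.
\]
The expectation is the Fourier transform of a function dominated by the bounded density in (E.2). Plancherel's theorem gives the second bound, uniformly in $g$.

\emph{Step 2: a smoothed identity.} Let $g$ be continuous in $t$, let $\phi\in C_c(U_n)$, and let $K$ be continuous and supported in the unit ball. Put $\phi^*(t)=\phi(t)\prod_ig(t,X_i)$. On $\cG_n$, let $t_n(y)$ be the solution of $\Psi_n(t)=y$, or the minimizer, provided by Lemma~\ref{lem:local}(ii). It is unique for almost every $|y|\le1$.

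Apply \eqref{eq:polar} to $F(t,y)=\one_{\cG_n}\phi^*(t)\epsilon^{-d}K(y/\epsilon)$ and take expectations. With $\hat K(u)=\int e^{\ii u\cdot y}K(y)\,dy$, Fourier inversion gives
\begin{equation}\label{eq:smoothed}
\EE\Big[\one_{\cG_n}\int\phi^*(t_n(\epsilon y))K(y)\,dy\Big]=\frac1{(2\pi)^d}\sum_Ic_{n,|I|}\int\phi(t)\int\hat K(-\epsilon u)N^g_{I,t}(u)\,du\,dt.
\end{equation}
By Step 1, we can let $\epsilon\to0$ under the integrals on the right.

\emph{Step 3: uniqueness in type C.} Let $K_0\ge0$ be a radial kernel of integral one. In \eqref{eq:smoothed}, take $g=1$, $K(y)=y_jK_0(y)$, and $\phi(t)=t_j$ on $U_n'$. Then $\hat K(0)=0$, and summing over $j$ yields
\[
\EE\Big[\one_{\cG_n}\int y\cdot t_n(\epsilon y)\,K_0(y)\,dy\Big]\longrightarrow0.
\]
Let $\mathcal C$ be the set of minimizers of $\sum_im_t(X_i)$. Monotonicity of the subdifferential gives $y\cdot t_n(\epsilon y)\ge\max_{t\in\mathcal C}y\cdot t$. The integral of this maximum against $K_0$ is a positive multiple of the mean width of $\mathcal C$. Thus $\mathcal C=\{\theta_n\}$ almost surely on $\cG_n$.

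Consequently $t_n(\epsilon y)\to\theta_n$ on $\cG_n$ in both types. Taking $K=K_0$ in \eqref{eq:smoothed}, we obtain
\begin{equation}\label{eq:exactg}
\EE\Big[\one_{\cG_n}\phi(\theta_n)\prod_ig(\theta_n,X_i)\Big]=\frac1{(2\pi)^d}\sum_Ic_{n,|I|}\int\phi(t)\int N^g_{I,t}(u)\,du\,dt.
\end{equation}

\emph{Step 4: measurable $g$.} Form a finite measure on $U\times\cX$ by adding $dt\otimes P$, the laws of the pairs $(\theta_n,X_i)$ restricted to $\cG_n$, and the $(t,x_i)$-marginals of the measures $dt\,|\kappa_{p,t}|$. Finite sums $\sum_j\phi_j(t)\one_{B_j}(x)$ with $\phi_j\in C_c(U)$ are dense in its $L^1$ space. After projecting their values onto the unit disc, we get functions $g_j$, continuous in $t$, with $|g_j|\le1$ and $g_j\to g$ almost everywhere.

The left side of \eqref{eq:exactg} converges along this sequence. For almost every $t$, $N^{g_j}_{I,t}\to N^g_{I,t}$ uniformly in $u$. By Step 1,
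\[
\int|N^{g_j}_{I,t}-N^g_{I,t}|\,du\le C\sup_u|N^{g_j}_{I,t}-N^g_{I,t}|^{1/2},
\]
so the right side converges as well. Hence \eqref{eq:exactg} holds for all measurable $g$, which proves \eqref{eq:exact}.

\emph{Step 5: type Q.} Here we follow \citet{KB}. Let $d\ge2$. Almost surely, every $I$ of size $d$ determines an exact fit $t_I$ that passes through no other observation, and some $t_I$ is a minimizer. Let $\Pi_I$ be the parallelepiped built on $(Z_i)_{i\in I}$. The point $t_I$ is a minimizer if and only if $-\Psi_{I^c}(t_I)$ is in the closure of $\Pi_I$. It is the only minimizer if this vector is in the interior.

Given $X_I$, the vector $-\Psi_{I^c}(t_I)$ has a density with respect to $\omega_n$. No facet of $\Pi_I$ lies in a hyperplane $\{y_1=\text{const}\}$, so $\omega_n(\partial\Pi_I)=0$. Therefore exactly one $I$ satisfies $-\Psi_{I^c}(t_I)\in\Pi_I$, and then $\theta_n=t_I$. For $d=1$, the same statement is the definition of $Y_{(\lceil n\tau\rceil)}$.

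The vector $\psi_t(X_1)$ has a bounded density on $(\ZZ-\tau)\times\R^{d-1}$, so $\int_\Gamma|\chi_t(u,v)|^2du\le C$. Hence the complex measure $\EE[e^{\ii v\cdot\sum_{i\notin I}h_t(X_i)};\,-\Psi_{I^c}(t)\in dy]$ has $\omega_n$-density
\[
(2\pi)^{-d}\int_\Gamma e^{\ii u\cdot y}\chi_t(u,v)^{n-d}\,du.
\]
Sum over $I$ and change variables from $(Y_i)_{i\in I}$ to $t_I$. The Jacobian is the determinant in \eqref{eq:kappaQ}. This gives \eqref{eq:exact} and \eqref{eq:Nbounds} with $N_{I,t}=\hat\kappa_{|I|,t}\chi_t^{\,n-|I|}$ and $\epsilon_n=0$.
\end{proof}

In \eqref{eq:exact}, the function $h_t$ appears with $t$ frozen, so we can expand without differentiating it. Let $\cK_{l,t}(z)$ be the $l$-th cumulant of $z\cdot V_t$. Define polynomials $Q_{j,t}$ on $\R^{d+k}$ by the formal identity
\begin{equation}\label{eq:Q}
\sum_{j\ge0}\epsilon^jQ_{j,t}(z)=\sum_{p=1}^d\beta_p(\epsilon^2)\int e^{\epsilon z\cdot\xi}\,d\kappa_{p,t}\;\exp\bigg\{\sum_{l\ge1}\epsilon^l\Big(\frac{\cK_{l+2,t}(z)}{(l+2)!}-p\,\frac{\cK_{l,t}(z)}{l!}\Big)\bigg\}.
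\end{equation}
Only $j\le r$ is used. The polynomial $Q_{j,t}$ has degree at most $3j$ and the parity of $j$. It involves moments of $V_t$ up to order $j+2$ and moments of $\kappa_{p,t}$ up to order $j$. By \eqref{eq:mass}, $Q_{0,t}=\det\lambda'(t)$ almost everywhere. From now on $t=\theta+a/\sqrt n$, and
\begin{equation}\label{eq:qn}
q_n(a,w)=\one_{\{|a|<\ell\}}\sum_{j=0}^rn^{-j/2}\big[Q_{j,t}(-\nabla)\varphi_{\Sigma(t)}\big]\big((0,w)-\sqrt n\,M(t)\big).
\end{equation}
Under (H.1) and (H.2),
\begin{equation}\label{eq:qbound}
|q_n(a,w)|+|\nabla_wq_n(a,w)|\le C\,\one_{\{|a|<\ell\}}\,e^{-c|w-\sqrt n\mu(t)|^2}.
\end{equation}

Let $\Delta\in\R^k$ be independent of the sample, with moments of all orders and a characteristic function supported in the unit ball. Put $q_n^R(a,w)=\EE\,q_n(a,w-\Delta/R)$.

\begin{lemma}\label{lem:fourier}
Assume (E.1)--(E.3), (H.1) and (H.2). There is $\delta>0$ such that, for $R=\delta\sqrt n$,
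\begin{equation}\label{eq:TV}
\sup_{B\ \mathrm{Borel}}\Big|\PP\big((A_n,T_n+\Delta/R)\in B\big)-\int_Bq_n^R\Big|=\tO(\rho_n).
\end{equation}
Under (H.3), this also holds for $R=n^{2s}$.
\end{lemma}

\begin{proof}
Let $t\in U_n$ and $u\in\Gamma$. Write $\zeta=(\zeta_1,\eta)=\sqrt n(u,v)$, and suppose that $|\eta|\le R$. We first show that
\begin{equation}\label{eq:far}
|\chi_t(u,v)|^{n-d}\le e^{-c\ell^2}\qquad\text{when }|\zeta|>\ell.
\end{equation}
By (H.1), $|\chi_t(u,v)|\le e^{-c|(u,v)|^2}$ on a fixed ball of radius $\delta_0$.

Next, $|\chi_t(u,0)|\le1-c$ for $|u|\ge\delta_0/2$. To see this, recall that for laws with a common bounded support and a common bound on their densities, the characteristic functions are uniformly less than $1$ in modulus away from the origin. In types S and C, apply this to the law in (E.2), which is a component of weight $P^b(G)$ in the law of $\Psi_{[b]}(t)$. In type Q, apply it when $(u_2,\ldots,u_d)$ is not small. When it is small, use the first coordinate, a shifted Bernoulli variable with parameter close to $\tau$.

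Since $|\chi_t(u,v)-\chi_t(u,0)|\le C|v|$, we get \eqref{eq:far} for $|v|\le\delta$, provided $\delta$ is small. Condition (H.3) covers $|v|>\delta$.

For $|\zeta|\le\ell$, Taylor's formula gives
\begin{align*}
\log\chi_t(\zeta/\sqrt n)&=\sum_{l=1}^{r+2}\frac{\cK_{l,t}(\ii\zeta)}{l!\,n^{l/2}}+\tO(n^{-s/2}),&
\hat\kappa_{p,t}(\zeta/\sqrt n)&=\sum_{l=0}^r\int\frac{(\ii\zeta\cdot\xi)^l}{l!\,n^{l/2}}\,d\kappa_{p,t}+\tO(\rho_n),
\end{align*}
uniformly in $t$. By \eqref{eq:Q}, it follows that
\begin{equation}\label{eq:near}
\sum_p\beta_p(1/n)\big(\hat\kappa_{p,t}\chi_t^{\,n-p}\big)(\zeta/\sqrt n)=E_t(\zeta)+\tO(\rho_n),
\end{equation}
where
\[
E_t(\zeta)=e^{\ii\sqrt n\,\zeta\cdot M(t)-\zeta^\top\Sigma(t)\zeta/2}\sum_{j=0}^rn^{-j/2}Q_{j,t}(\ii\zeta).
\]
The Fourier transform of $q_n(a,\cdot)$ is $\hat q_n(a,\eta)=(2\pi)^{-d}\int E_t(\zeta_1,\eta)\,d\zeta_1$.

Let $\mathcal F_n(a,\eta)$ be the density of $\EE[\one_{\cG_n}e^{\ii\eta\cdot T_n};\,A_n\in da]$ given by \eqref{eq:exact}. Rescaling $t$ and $u$ produces the factor $n^{-d}$ in $\beta_p$. On $|\zeta|\le\ell$, use \eqref{eq:Nbounds} and \eqref{eq:near}. On $|\zeta|>\ell$, the integral of $|E_t|$ is negligible. There, by \eqref{eq:Nbounds} and \eqref{eq:far}, the integral of $|N_{I,t}|$ in $u$ is at most $C(\epsilon_n(t)+e^{-c\ell^2})^{1/2}$. Altogether,
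\begin{equation}\label{eq:Fq}
|\mathcal F_n(a,\eta)-\hat q_n(a,\eta)|\le\tO(\rho_n)\one_{\{|\eta|\le\ell\}}+e_n(a)\qquad(|a|<\ell,\ |\eta|\le R),
\end{equation}
with $\int e_n$ negligible.

Let $f_n$ be the density of $(A_n,T_n+\Delta/R)$ restricted to $\cG_n$. Since $R$ is at most a power of $n$, Fourier inversion and \eqref{eq:Fq} give $\int\sup_w|f_n-q_n^R|\,da=\tO(\rho_n)$. So $\int_{\mathcal W}|f_n-q_n^R|=\tO(\rho_n)$ on the set
\[
\mathcal W=\{(a,w):|a|<\ell,\ |w-\sqrt n\mu(t)|\le\ell\}.
\]
By \eqref{eq:qbound}, $\int_{\mathcal W^c}|q_n^R|$ is negligible. Taking $\eta=0$ in \eqref{eq:Fq} shows that the total masses of $f_n$ and $q_n^R$ differ by $\tO(\rho_n)$. Hence $\int_{\mathcal W^c}f_n=\tO(\rho_n)$. As $f_n\ge0$ and $\PP(\cG_n^c)$ is negligible, \eqref{eq:TV} follows.
\end{proof}

So far, the moments of $h_t$ did not even have to be continuous in $t$. To put the expansion in classical form, we use the following conditions, as $t\to\theta$.
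\begin{description}
\item[(H.4)] $M(t)=D(t-\theta)+O(|t-\theta|^2)$ for some matrix $D$, and both $\Sigma(t)-\Sigma(\theta)$ and $\lambda'(t)-H$ are $O(|t-\theta|)$.
\item[(H.5)] For $1\le|\alpha|\le r+2$, the moment $\EE V_t^\alpha$ is a polynomial in $t-\theta$ plus $O(|t-\theta|^{s-|\alpha|})$. For $|\alpha|\le r$, the moment $\int\xi^\alpha d\kappa_{p,t}$ is a polynomial in $t-\theta$ plus $O(|t-\theta|^{s-2-|\alpha|})$.
\end{description}
Under either condition, let $D=M'(\theta)$ and define the centered normal density
\[
\varphi(a,w)=\det H\cdot\varphi_{\Sigma(\theta)}\big((0,w)-Da\big).
\]

\begin{theorem}\label{thm:main}
Let $\theta_n$ be of type S, C or Q. Assume (E.1)--(E.3), and assume (H.1) and (H.2) for some $s\in(r+2,r+3]$. The suprema below are over convex Borel sets $B\subseteq\R^{d+k}$.
\begin{enumerate}
\item[(a)] Under (H.3),
\begin{equation}\label{eq:main}
\sup_B\Big|\PP\big((A_n,T_n)\in B\big)-\int_Bq_n\Big|=\tO\big(n^{-(s-2)/2}\big)=o(n^{-r/2}).
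\end{equation}
If $T_n$ is replaced by $T_n+n^{-2s}\Delta$, the bound holds over all Borel sets.
\item[(b)] Under (H.3) and (H.5), part (a) remains true with $q_n$ replaced by
\begin{equation}\label{eq:poly}
\varphi(a,w)\Big\{1+\sum_{j=1}^rn^{-j/2}p_j(a,w)\Big\},
\end{equation}
where $p_j$ is a polynomial of degree at most $3j$ with the parity of $j$. In types S and C, $p_j$ does not depend on $n$. In type Q, its coefficients are bounded functions of the fractional part of $n\tau$.
\item[(c)] If $s>3$ and (H.4) holds, then, whether or not (H.3) holds,
\[
\sup_B\Big|\PP\big((A_n,T_n)\in B\big)-\int_B\varphi\Big|=O(n^{-1/2}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use two facts from \citet[Corollaries 3.2 and 11.5]{BR}. Write $(\partial B)^\epsilon$ for the $\epsilon$-neighborhood of $\partial B$. First, a non-degenerate normal law gives mass $O(\epsilon)$ to $(\partial B)^\epsilon$, uniformly in convex $B$. Second, if $\nu_0,\nu_1,\nu_2$ are probability measures and $\nu_0\{|z|<\epsilon\}\ge3/4$, then
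\begin{equation}\label{eq:smoothing}
\sup_B|\nu_1(B)-\nu_2(B)|\le C\|(\nu_1-\nu_2)*\nu_0\|_{\mathrm{TV}}+C\sup_B\nu_2\big((\partial B)^{2\epsilon}\big).
\end{equation}

(a) Take $R=n^{2s}$. By \eqref{eq:qbound}, $\|q_n^R-q_n\|_1=\tO(1/R)$, so Lemma~\ref{lem:fourier} gives the statement for Borel sets. Outside an event of negligible probability, $|\Delta|/R\le n^{-s}$. Removing $\Delta/R$ can then change membership in $B$ only if $T_n+\Delta/R$ is within $n^{-s}$ of the boundary of the section $\{w:(A_n,w)\in B\}$. For convex $B$, the corresponding set of pairs has $|q_n|$-measure $\tO(n^{-s})$, by \eqref{eq:qbound} and the first fact. This proves \eqref{eq:main}.

(b) Put $\epsilon=n^{-1/2}$. By (H.5), uniformly in $|a|<\ell$,
\begin{gather*}
\sqrt n\,M(t)=Da+\sum_{l=1}^r\epsilon^lM_{l+1}(a)+\tO(\rho_n),\qquad
\Sigma(t)=\Sigma(\theta)+\sum_{l=1}^r\epsilon^l\Sigma_l(a)+\tO(\rho_n),\\
\epsilon^jQ_{j,t}(z)=\sum_{l=0}^{r-j}\epsilon^{j+l}Q_j^{(l)}(a,z)+\tO(\rho_n)\quad\text{coefficientwise}.
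\end{gather*}
Here $M_l$, $\Sigma_l$ and $Q_j^{(l)}$ are homogeneous polynomials of degree $l$ in $a$, and $Q_0^{(0)}=\det H$.

Insert these expressions in \eqref{eq:qn}, and expand the normal density and its derivatives in the argument and the covariance matrix. Since $|(0,w)-Da|\ge c|(a,w)|$, we obtain \eqref{eq:poly} with an error $\tO(\rho_n)$ in $L^1$. The region $|a|\ge\ell$ contributes negligibly. The expansion is unchanged under $(\epsilon,a,w)\mapsto(-\epsilon,-a,-w)$, which gives the parity. Each use of $\epsilon^lM_{l+1}$ or $\epsilon^l\Sigma_l$ raises the degree by at most $l+2\le3l$, and $Q_j^{(l)}$ has total degree at most $3j+l$. This gives the bound on the degree.

(c) By (H.4), \eqref{eq:mass} and the mean value theorem,
\[
|q_n-\varphi|(a,w)\le Cn^{-1/2}(1+|a|^2)e^{-c|(a,w)|^2}
\]
for almost every $|a|<\ell$. Hence $\|q_n-\varphi\|_1=O(n^{-1/2})$. Apply \eqref{eq:smoothing} with $\nu_1$ the law of $(A_n,T_n)$, $\nu_2$ the law with density $\varphi$, $\nu_0$ the law of $(0,\Delta/(\delta\sqrt n))$, and $\epsilon=Cn^{-1/2}$. Lemma~\ref{lem:fourier} bounds the first term by $O(n^{-1/2})+\tO(\rho_n)$, which is $O(n^{-1/2})$ because $s>3$. The first fact bounds the second term.
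\end{proof}

Studentized statistics and chi-squared tests now follow as in the smooth theory. Let $F_j$ be the $\chi^2_j$ distribution function.

\begin{corollary}\label{cor:chi}
Assume the conditions of Theorem~\ref{thm:main}(b). Let $\Lambda$ take values in $\R^{k'}$ and be $C^\infty$ near $(\theta,0)$, with a surjective derivative there. Then
\[
\Lambda_n=\sqrt n\big\{\Lambda(\theta_n,T_n/\sqrt n)-\Lambda(\theta,0)\big\}
\]
has an expansion of the form \eqref{eq:poly} over the convex sets of $\R^{k'}$, with the same error. If $s>4$ and $\Omega$ is its limiting covariance matrix, then, uniformly in $x$,
\[
\PP(\Lambda_n^\top\Omega^{-1}\Lambda_n\le x)=F_{k'}(x)+\frac1n\sum_{j=0}^3b_jF_{k'+2j}(x)+o(1/n).
\]
The $b_j$ are constants, except in type Q, where they are bounded functions of the fractional part of $n\tau$.
\end{corollary}

\begin{proof}
This is the change of variables of \citet{BG}. Add coordinates to make $\Lambda$ a local diffeomorphism. On $|z|\le\ell$, the map $z\mapsto\sqrt n\{\Lambda((\theta,0)+z/\sqrt n)-\Lambda(\theta,0)\}$ is a diffeomorphism with bounded derivative. In the expansion of its inverse, the coefficient of $n^{-l/2}$ is a homogeneous polynomial of degree $l+1$. The image of \eqref{eq:poly} therefore has the same form, with the same parities and degree bounds, and so do its marginals. Apply this to $(A_n,T_n+n^{-2s}\Delta)$, and then remove $\Delta$ as in the proof of part (a).

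Odd terms integrate to zero over a centered ellipsoid. After standardization, the spherical average of the second polynomial is a cubic in the squared radius. This gives the last formula.
\end{proof}

For residuals, the assumptions on $h$ reduce to integrability, non-degeneracy and Cram\'er's condition. Consider the linear model $X=(Y,Z)$, $Y=Z\theta+e\in\R^{d'}$, where $Z$ is a bounded random $d'\times d$ matrix independent of $e$. The location model is $Z=\mathrm{Id}$. Let
\[
\psi_t(X)=-Z^\top\psi(Y-Zt),\qquad h_t(X)=h(Y-Zt,Z).
\]
In type S, $\psi$ is $C^1$. In type C, $m_t(X)=m(Y-Zt)$ for a convex function $m$ with subgradient $\psi$.

\begin{corollary}\label{cor:residual}
In this model, assume (E.1), (E.2) and
\begin{description}
\item[(X.1)] $e$ has a positive $C^\infty$ density $f$, and for each $j$ the variable $B_j(e)=\max_{|\alpha|\le j}\sup_{|v|\le1}|\partial^\alpha f(e+v)|/f(e)$ has moments of all orders.
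\end{description}
Let $h$ be a Borel function such that $\Sigma(\theta)$ is invertible and $\EE|h(e,Z)|^{s'}<\infty$ for some $s'>s$. In type Q, assume also that $\EE|h(0,Z)|^{s'-2}<\infty$. In type C, assume also that
\begin{equation}\label{eq:pivot}
\EE\int|h_t(X_1)|^{s'-2}\,|\Theta_{X_{[p]}}|(dt,dy)<\infty\qquad(1\le p\le d),
\end{equation}
which is automatic if $h$ is bounded or $\psi$ is Lipschitz.

Then (E.3), (H.1), (H.2), (H.4) and (H.5) hold on a smaller ball $U$, and (H.3) needs to be checked only at $t=\theta$.
\end{corollary}

\begin{proof}
Shrink $U$ so that $\|Z\|\operatorname{diam}U\le1$. For any $F$,
\[
\EE F(V_t)=\EE\big[F(V_\theta)\,f(e+Z(t-\theta))/f(e)\big].
\]
By (X.1) and H\"older's inequality, $\sup_t\EE|V_t|^{s''}<\infty$ for all $s''<s'$, and the moments of order at most $s$ are $C^\infty$ in $t$. The law of $V_t$ is also continuous in total variation. This gives (H.1), (H.4), the first half of (H.5) and the claim about (H.3).

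In type S, \eqref{eq:pivot} follows from H\"older's inequality. The same is true in type C when $\psi$ is Lipschitz, because the area formula then gives the first expression in \eqref{eq:Theta}. For bounded $h$, \eqref{eq:pivot} follows from (E.1).

Describe the pivots by the coordinates $(\varepsilon_i,Z_i)$, where $\varepsilon_i=Y_i-Z_it$. Then $\xi$ does not depend on $t$, and
\[
\kappa_{p,t}=f_t\cdot\kappa_p,\qquad f_t=\prod_{i\le p}f\big(\varepsilon_i+Z_i(t-\theta)\big),
\]
for a measure $\kappa_p$ that does not depend on $t$. In types S and Q, this is immediate from the definitions. In type C, replace the law of each $Y_i$ by Lebesgue measure and $U$ by $\R^d$. The resulting version of $P^p(dx)\Theta_x(dt,dy)$ is locally finite and invariant under $(Y_i,t)\mapsto(Y_i+Z_ia,t+a)$. So it equals $dt\otimes\kappa_p$ in the new coordinates. This also proves (E.3).

It remains to dominate the derivatives of $f_t$. For $t,t'\in U$ and $|\alpha|\le j$, we have $|\partial_t^\alpha f_t|\le Cf_{t'}\prod_iB_j(\varepsilon_i+Z_i(t'-\theta))$. In types S and C, averaging over $t'$ gives
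\[
\int(1+|\xi|)^{s-2}\sup_{t\in U}|\partial_t^\alpha f_t|\,d|\kappa_p|\le C\,\EE\Big[\prod_{i\le p}B_j(e_i)\int(1+|\xi|)^{s-2}\,d|\Theta_{X_{[p]}}|\Big],
\]
which is finite by \eqref{eq:pivot}, (E.1) and H\"older's inequality. In type Q, the left side is bounded because $\varepsilon_i=0$ and $y$ is bounded. Thus (H.2) holds and the pivot moments are $C^\infty$.
\end{proof}

Normal, logistic and Student densities satisfy (X.1). In particular, Corollary~\ref{cor:residual} and Theorem~\ref{thm:main}(b) prove \eqref{eq:intro}.

\begin{remark}
The coefficients involve no derivative of $h$. Take the location model with $d=k=1$, under Corollary~\ref{cor:residual} with $s>3$ and (H.3). Suppose that $\psi$ is continuous, normalized by $\int f\,d\psi=1$. Subtracting a multiple of $\psi$ from $h$ does not change $T_n$ at a root of the estimating equation, so we may assume that $\int hf'=0$. Put $\sigma^2=\int h^2f$ and $c_0=\int h\psi f$. Collecting the terms of order $n^{-1/2}$ in \eqref{eq:qn} and integrating over $a$ gives
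\[
\PP(T_n\le\sigma x)=\Phi(x)-\frac{\Phi'(x)}{\sqrt n}\Big\{\frac{k_1}{\sigma}+\frac{k_3}{6\sigma^3}(x^2-1)\Big\}+o(n^{-1/2}),
\]
where $\Phi$ is the standard normal distribution function and
\[
k_1=\int hf\,d\psi+\int h\psi f'+\frac12\int\psi^2f\int hf'',\qquad
k_3=\int h^3f+3c_0\int h^2f'+3c_0^2\int hf''.
\]
\end{remark}

\section{Example}\label{sec:example}

We end with the Laplace distribution. Its density has a corner, so (H.5) fails beyond the leading order, but Theorem~\ref{thm:main}(a) still applies. Let $n$ be odd and let $\theta_n$ be the sample median. The midpoint median for even $n$ is not covered here. Put
\[
\hat z_i=\frac{X_i-\theta_n}{n^{-1}\sum_j|X_j-\theta_n|},\qquad S_n=\frac1n\sum_{i=1}^n\hat z_i,\qquad K_n=\frac1n\sum_{i=1}^n|\hat z_i|\log|\hat z_i|,
\]
with $0\log0=0$. The tests in \citet{DLO} are numerically corrected functions of $S_n$ and $K_n$. We consider the uncorrected score statistic
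\[
W_n=nS_n^2+\frac{n(K_n-1+\gamma)^2}{\pi^2/3-3},
\]
where $\gamma$ is Euler's constant. Part (i) below concerns the sum for which \citet{LO} proved a law of large numbers.

\begin{proposition}
Let the $X_i$ have a Laplace distribution. As $n\to\infty$ through odd values,
\begin{enumerate}
\item[(i)] $\displaystyle\sup_x\Big|\PP\Big(\frac1{\sqrt n}\sum_{i:\,X_i\ne\theta_n}\sign(X_i-\theta_n)\log|X_i-\theta_n|\le x\Big)-\Phi\Big(\frac{\sqrt6\,x}{\pi}\Big)\Big|=O(n^{-1/2})$;
\item[(ii)] $\displaystyle\sup_x|\PP(W_n\le x)-F_2(x)|=\tO(1/n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both statistics are invariant under changes of location and scale, so take $f(x)=e^{-|x|}/2$ and $\theta=0$. The estimator is of type Q, with $d=1$ and $\tau=1/2$. Let $h_t(x)=h(x-t)$, where
\[
h(x)=\one_{\{x\ne0\}}\sign(x)\log|x|\ \text{ in (i)},\qquad h(x)=\big(x,\ |x|-1,\ |x|\log|x|-1+\gamma\big)\ \text{ in (ii)}.
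\]
We check the assumptions of Theorem~\ref{thm:main}(a) with $s=4$ and $r=1$.
\begin{description}
\item[(E.1)] The score is bounded, and $\lambda'=f$.
\item[(H.1)] We have $f(x+t)\le e^{|t|}f(x)$. The functions $1$, $\sign$ and the coordinates of $h$ are linearly independent, and $\Sigma(t)$ is continuous.
\item[(H.2)] The measure $\kappa_{1,t}$ is a mass $f(t)$ at $\xi=(0,h(0))$.
\item[(H.3)] The law of $V_t$ is continuous in total variation, so consider $t=0$ and condition on the sign of $X_1$. In (i), $\log|X_1|$ has a density. In (ii), we get the characteristic function of $(|X_1|,|X_1|\log|X_1|)$ at the points $(v_2\pm v_1,v_3)$, one of which has norm at least $|v|$. This pair satisfies Cram\'er's condition, because a sum of two independent copies has a density.
\end{description}
Thus $q_n$ approximates the law of $(A_n,T_n)$ with error $\tO(1/n)$.

Let $\nu=\mu'(0)=-\EE[h(X_1)\sign X_1]$, and let $\Omega$ be the covariance matrix of $h(X_1)+\nu\sign X_1$. Since $\psi_0=-\sign/2$ almost everywhere,
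\begin{equation}\label{eq:factor}
\varphi_{\Sigma(0)}(y,z)=\varphi_{1/4}(y)\,\varphi_\Omega(z-2\nu y),\qquad\text{so that}\qquad \varphi(a,w)=\varphi_1(a)\varphi_\Omega(w).
\end{equation}
All moments of $V_t$ are Lipschitz near $t=0$. The distributional identity $f''=f-\delta_0$ gives $\mu''(t)=\mu(t)-h(-t)$ for $t\neq0$. Finally,
\[
\lambda(t)=\frac t2-\frac{t|t|}4+O(|t|^3),\qquad Q_{0,t}=\frac{1-|t|}2+O(t^2).
\]

(i) Here $\Omega=\operatorname{Var}\log|X_1|=\pi^2/6$. The function $d_n(a)=\sqrt n\,\mu(a/\sqrt n)-\nu a$ is odd, and it is $\tO(n^{-1/2})$ on $|a|<\ell$. As in the proof of Theorem~\ref{thm:main}(c), $q_n$ is within $O(n^{-1/2})$ in $L^1$ of
\[
\one_{\{|a|<\ell\}}\varphi_1(a)\varphi_\Omega(w-d_n(a)).
\]
Expand in $d_n(a)$ and integrate over $a$. The linear term vanishes by oddness, and the remainder is $\tO(1/n)$. This proves (i).

(ii) Now $\mu(t)=\nu t-h(0)t^2/2+O(|t|^3\log(1/|t|))$. The same identity for $f''$ shows that $\Sigma$ has a Lipschitz derivative near $0$. So the only non-polynomial terms of order $n^{-1/2}$ in \eqref{eq:qn} come from $\lambda$ and $Q_{0,t}$. Using \eqref{eq:factor}, we find that, up to $\tO(1/n)$ in $L^1$,
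\[
q_n(a,w)=\varphi_1(a)\varphi_\Omega(w)\Big\{1+\frac1{\sqrt n}\Big(p(a,w)-|a|+\frac{|a|^3}2+\frac{a|a|}2\,\nu^\top\Omega^{-1}w\Big)\Big\},
\]
where $p$ is an odd polynomial. The last three terms disappear on integration over $a$, because $\int|a|^3\varphi_1=2\int|a|\varphi_1$ and $a|a|$ is odd. Hence the law of $T_n+n^{-8}\Delta$ is within $\tO(1/n)$, in total variation, of $\varphi_\Omega(1+n^{-1/2}\tilde p)$ with $\tilde p$ an odd polynomial.

We have $(S_n,K_n)=\Lambda(T_n/\sqrt n)$, where
\[
\Lambda(w)=\Big(\frac{w_1}{1+w_2},\ \frac{w_3+1-\gamma}{1+w_2}-\log(1+w_2)\Big).
\]
The limiting covariance matrix is that of $\big(X_1-\sign X_1,\ |X_1|\log|X_1|-(2-\gamma)|X_1|\big)$, namely $\operatorname{diag}(1,\pi^2/3-3)$. The change of variables in the proof of Corollary~\ref{cor:chi} leaves the term of order $n^{-1/2}$ odd. That term integrates to zero over the ellipse defining $\{W_n\le x\}$, which proves (ii).
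\end{proof}

\end{document}
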